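# Unfolding Lifted Multi-label Problems: Selections of Bounded Variation in Every Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional lifting replaces a labeling by a surface in the product of the image domain and the label space. Unless a constraint prevents it, this surface may fold over itself. We prove that folds can be removed. Every integer-multiplicity surface of finite area and positive degree over the domain, with bounded labels in $\mathbb R^k$ and no interior boundary, contains the graph of a map of bounded variation, up to a null set of the domain. The variation is at most $C_k$ times the vertical area of the surface, where $C_k$ depends only on $k$ and $C_1=1$. For scalar labels, the undirected lifted functional of Pock et al. is therefore exact for every non-negative data term. For vector labels we obtain a polyconvex level-set formulation whose thresholding loses at most the factor $C_k$ in the regularizer and nothing in the data term. We also obtain a global implicit function theorem in $BV$ for continuous equations of nonzero degree whose solution set has finite area.

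## 1 Introduction

Stereo, optical flow and many other tasks in Computer Vision ask for a map of small Total Variation whose values are cheap with respect to a non-convex data term. For scalar labels, Ishikawa [2] turned the discrete problem into a minimum cut. Pock, Schoenemann, Graber, Bischof and Cremers [1] turned the continuous problem into an anisotropic minimal surface problem.

A surface need not be a graph. It can have overhangs, and in higher codimension it can branch and have sheets of both orientations. One must then choose a single sheet above each pixel. Averaging the sheets is not allowed, because the data term may be arbitrarily large between them. Jumping from one sheet to another is allowed, but each jump costs Total Variation. The question is whether the area of the surface always pays for the jumps.

This question already arises in [1], whose feasible set contains folded surfaces. For scalar labels it is usually avoided by a monotonicity constraint. Vector labels have no order with which to impose such a constraint on a level-set function.

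We answer the question for every dimension of the domain and of the label space. Theorem 1 shows that a surface of finite area and positive degree contains a labeling whose Total Variation is at most $C_k$ times the vertical area. The constant does not depend on the number of sheets, their separation or the dimension of the domain. The main step is a random rule that selects a positive charge from a signed configuration of positive total charge on a lattice. When charge moves along one lattice edge, the selected point moves by a bounded amount in expectation (Theorem 2). The standard multiscale argument loses a logarithm of the resolution at this point, and so gives no $BV$ bound in the continuum.

There are three consequences. First, the scalar functional of [1] and its discrete counterpart are exact without any monotonicity constraint. Second, lifting and thresholding extend to vector labels up to the factor $C_k$, with a polyconvex functional in place of a convex one. Third, equations of nonzero degree have global solutions of bounded variation whenever their solution set has finite area.

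Section 2 recalls the lifting and discusses earlier work. Section 3 proves the unfolding theorem, Section 4 derives the consequences, and Section 5 concludes.

## 2 Lifting and the Graph Constraint

Throughout, $\Omega\subset\mathbb R^n$ is open, bounded and connected, $\Gamma\subset\mathbb R^k$ is compact, and $\rho:\Omega\times\Gamma\to[0,\infty)$ is a Borel function. The labeling energy is

$$E(u)=\operatorname{TV}(u)+\int_\Omega\rho(x,u(x))\,dx,\qquad u\in BV(\Omega;\Gamma).\tag{1}$$

For an interval $\Gamma$, the authors of [1] minimize

$$F(\phi)=\int_{\Omega\times\Gamma}|D_x\phi|+\rho\,|D_\gamma\phi|\tag{2}$$

over functions $\phi$ with values in $[0,1]$, equal to $1$ below $\Gamma$ and to $0$ above it. They show that $F(\mathbf 1_{\{u>\gamma\}})=E(u)$, and that thresholding a minimizer of $F$ gives a binary minimizer. Their argument does not compare labelings with binary functions that are non-monotone in $\gamma$.

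The layered graphs of Roy and Cox [3] raise the same issue. Other formulations exclude folds by adding large constants [4], infinite reverse edges [2] or a one-sided dual constraint [5]. Convex liftings for vector labels [6,7] likewise require a non-negative measure above each pixel. They give up integer multiplicities and keep positivity. We keep integer multiplicities and give up positivity.

The closest selection results known to us are of three kinds.

- *Selections without cancellation.* Ambrosio, Crippa and LeFloch [8] decompose a positively oriented current of codimension one into graphs of $BV$ functions. Selections of bounded variation also exist for liftings to covering spaces [9,10], and for the complex roots of polynomials with sufficiently smooth coefficients [11]. In these settings there are no sheets of opposite orientation that can annihilate each other.
- *Surfaces close to a plane.* A current of small excess agrees with a multi-valued Lipschitz graph outside a small set; see [12]. We make no smallness assumption and select a point above almost every pixel.
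- *Random hierarchies.* Rounding through random trees [13,14] is stable up to a logarithmic factor. We start from this idea and remove the logarithm. Young [15] removed a logarithm of similar origin from a different problem on cycles, using uniform rectifiability.

## 3 Unfolding a Lifted Surface

We measure a $k\times n$ matrix by

$$\|A\|=\frac1{c_n}\int_{S^{n-1}}|Ae|\,de,\qquad c_n=\int_{S^{n-1}}|e_1|\,de,$$

and put $\operatorname{TV}(u)=\|Du\|(\Omega)$. For $k=1$ this is the usual isotropic Total Variation. In general $\|A\|$ lies between the maximum and the sum of the Euclidean lengths of the rows of $A$. It is thus within a factor $\sqrt k$ of the Frobenius norm.

A *configuration* is a finite sum of Dirac masses with integer weights and positive total weight. We call the weights *charges*. For two configurations with the same total charge, let

$$W(\mu,\mu')=\sup\{\langle\mu-\mu',\psi\rangle:\ \psi\text{ is 1-Lipschitz}\}.$$

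By duality and the integrality of the transportation problem, $W(\mu,\mu')$ is the least value of $\sum_i|a_i-b_i|$ over all representations $\mu'-\mu=\sum_i(\delta_{b_i}-\delta_{a_i})$.

**Definition 1.** A *folded labeling* is a pair $(\mu,\mathbf m)$ with the following properties. The $\mu_x$, $x\in\Omega$, form a measurable family of configurations in $\Gamma$. They have a common total charge, called the degree, and $\int_\Omega|\mu_x|(\Gamma)\,dx<\infty$. Moreover, $\mathbf m$ is a finite $\mathbb R^{k\times n}$-valued measure on $\Omega\times\Gamma$, and

$$-\int_\Omega\langle\mu_x,\psi\rangle\,D\zeta(x)\,dx=\int_{\Omega\times\Gamma}\zeta(x)\,D\psi(\gamma)\,d\mathbf m(x,\gamma)\tag{3}$$

for all $\zeta\in C_c^\infty(\Omega)$ and $\psi\in C^\infty(\mathbb R^k)$. We call $\|\mathbf m\|(\Omega\times\Gamma)$ the *vertical area*.

For the graph of a smooth map $u$ we have $\mu_x=\delta_{u(x)}$, and the vertical area is $\operatorname{TV}(u)$.

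More generally, let $T$ be an $n$-dimensional integer rectifiable current of finite mass, supported in $\Omega\times\Gamma$. Suppose that $T$ has no boundary in $\Omega\times\mathbb R^k$ and projects onto $\Omega$ with positive degree. Let $\mu_x$ be its slices [16, 4.3], and let $\mathbf m$ collect its components with exactly one label direction. Then (3) is part of the equation $\partial T=0$, and the vertical area is at most $\sqrt k$ times the mass of $T$.

**Theorem 1.** *For every $k$ there is a constant $C_k\ge1$, with $C_1=1$, such that every folded labeling $(\mu,\mathbf m)$ admits a map $u\in BV(\Omega;\Gamma)$ with*

$$\mu_x(\{u(x)\})>0\ \text{ for a.e. }x,\qquad \operatorname{TV}(u)\le C_k\,\|\mathbf m\|(\Omega\times\Gamma).$$

*In particular, $\rho(x,u(x))\le\langle\mu_x^+,\rho(x,\cdot)\rangle$ almost everywhere, for every data term $\rho$.*

We will apply one random selection rule to all configurations $\mu_x$, with the same random choices at every pixel. The task is to make this rule Lipschitz in expectation with respect to $W$.

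### 3.1 Scalar Labels

After an affine change of the labels we may take $\Gamma\subset[0,1]$. For a configuration $\mu$ put $\phi(\gamma)=\mu((\gamma,\infty))$. For $\theta\in(0,1)$, let $U_\theta(\mu)$ be the smallest minimizer on $[0,1]$ of

$$g_\theta(\gamma)=\int_0^\gamma(\theta-\phi(s))\,ds.$$

This amounts to thresholding the isotonic regression of $\phi$ [17]. The passage from order preservation to contraction in the next proof follows Crandall and Tartar [18].

**Proposition 1.** *The point $U_\theta(\mu)$ carries positive charge. If $\mu$ and $\mu'$ have the same total charge, then*

$$\int_0^1|U_\theta(\mu)-U_\theta(\mu')|\,d\theta\le W(\mu,\mu').$$

**Proof:** The function $g_\theta$ strictly decreases where $\phi\ge1$ and strictly increases where $\phi\le0$. Hence $U_\theta$ minimizes it on all of $\mathbb R$, and $\phi$ jumps downward there. This is the first claim.

The function $G(\theta)=\min_{[0,1]}g_\theta$ is concave and Lipschitz, with supergradient $U_\theta$. Therefore $\int_0^1U_\theta\,d\theta=G(1)-G(0)$.

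Suppose first that $\phi\le\hat\phi$, and mark the objects belonging to $\hat\phi$ with a hat. Since $g_\theta-\hat g_\theta$ is non-decreasing, we have $U_\theta\le\hat U_\theta$. We also have $0\le G-\hat G\le\int_0^1(\hat\phi-\phi)$. Thus

$$\int_0^1(\hat U_\theta-U_\theta)\,d\theta=(\hat G-G)(1)+(G-\hat G)(0)\le\int_0^1(\hat\phi-\phi).$$

In general, the selections for $\phi$ and $\phi'$ both lie between those for $\min(\phi,\phi')$ and $\max(\phi,\phi')$. The claim follows because $\int|\phi-\phi'|=W(\mu,\mu')$. □

### 3.2 Vector Labels

We first work on a lattice box $B=\{0,\dots,N-1\}^k$. In this subsection $|\cdot|$ is the maximum norm, and $C$ denotes constants that depend only on $k$.

**Definition 2.** Two configurations in $B$ are *adjacent* if $\mu'-\mu=q(\delta_b-\delta_a)$ for an integer $q$ and nearest neighbors $a,b\in B$.

**Theorem 2.** *There is a constant $K_k$, independent of $N$, and a random map $U$ from configurations in $B$ to points of $B$ with the following properties. Almost surely $\mu(\{U(\mu)\})>0$ for all $\mu$, and*

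$$\mathbb E\,|U(\mu)-U(\mu')|\le K_k\qquad\text{for all adjacent }\mu,\mu'.$$

The rule works in rounds. Each round restricts the configuration to a cube of positive charge and may pass over any number of scales. We show that a round contributes only a constant to the expected distance. We also show that, with probability bounded below, a round either stops or discards the place where the two configurations differ. The contributions of the rounds then form a geometric series.

**Descent in a random grid.** Fix $H$ with $2^H\ge N$. A *random grid* is the system of dyadic lattice cubes of levels $j=0,\dots,H$, shifted by a uniform element of $\{0,\dots,2^H-1\}^k$. We keep only the cubes that meet $B$. A cube $Q$ of level $j$ has side $s_Q=2^j$, and its points are within $s_Q/2$ of its center $c_Q$. Two nearest neighbors lie in different cubes of level $j$ with probability $2^{-j}$.

Call $Q$ *positive* if $\mu(Q)>0$. Every positive cube of level $j\ge1$ has a positive child. Let $Y_H$ be the lexicographically first positive cube of level $H$, and let $Y_j$ be the first positive child of $Y_{j+1}$. Write $Y$ for the single point of $Y_0$.

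For adjacent configurations,

$$Y_j(\mu)=Y_j(\mu')\quad\text{unless the grid separates }a\text{ and }b\text{ at level }j.\tag{4}$$

Indeed, if $a$ and $b$ are not separated, the two configurations give the same charge to every cube of level at least $j$.

Summing (4) over the levels bounds $\mathbb E|Y(\mu)-Y(\mu')|$ only by a multiple of $\log N$. An approximate median of $Y$ is more stable, although it need not carry any charge.

**Lemma 1.** *There is a deterministic map $\mu\mapsto y(\mu)\in[0,N-1]^k$ such that $|y(\mu)-y(\mu')|\le6$ for adjacent configurations, and*

$$\mathbb P\big(|Y-a|\ge|y-a|\big)\ge\tfrac13\qquad\text{for every point }a.\tag{5}$$

**Proof:** Fix a coordinate $i$. Let $P_j(t)$ be the probability that $Y_j$ contains a point whose $i$-th coordinate is at least $t$. Define

$$y^i=\max_{t\in\{0,\dots,N-1\}}\Big[t-6\max_{0\le j\le H}2^j\big(\tfrac23-P_j(t)\big)_+\Big].$$

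By (4), passing to an adjacent configuration changes $P_j(t)$ by at most $2^{-j}$. Hence $y^i$ changes by at most $6$.

Let $q^-$ and $q^+$ be the largest integers with $\mathbb P(Y^i\ge q^-)\ge\frac23$ and $\mathbb P(Y^i\ge q^+)\ge\frac13$. The choice $t=q^-$ gives $y^i\ge q^-$.

For $t>q^+$, choose $j$ with $2^j\le t-q^+<2^{j+1}$. The event defining $P_j(t)$ forces $Y^i>q^+$, so $P_j(t)<\frac13$. The bracket is then less than $t-2^{j+1}<q^+$. Thus $y^i\le q^+$.

It follows that each of the events $Y^i\le y^i$ and $Y^i\ge y^i$ has probability at least $\frac13$. Applying this to a coordinate with $|y^i-a^i|=|y-a|$ gives (5). □

**One round.** We look for positive cubes whose size is comparable to their distance from $y$. Such cubes of Whitney type are familiar from Lipschitz extension by random partitions [19]. Put $t_Q=|c_Q-y(\mu)|/s_Q$ and

$$f(t)=\begin{cases}0,&t\le2,\\ t-2,&2\le t\le3,\\ 1,&3\le t\le8,\\ (8/t)^{k+2},&t\ge8.\end{cases}$$

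Let $p_Q=f(t_Q)$, except that $p_Q=1$ if $Q$ has level $0$ and $t_Q\le3$. The centers of the cubes of one level lie on a lattice, so

$$\sum_{Q\text{ of level }j}(t_Q+1)\,p_Q\le C.\tag{6}$$

A round consists of three steps.

1. **Race.** Draw a random grid and independent uniform numbers $\xi_Q\in[0,1)$. A cube *fires* if it is positive and $\xi_Q<p_Q$. Order the cubes by decreasing level, and lexicographically within a level. Let $Q^*$ be the first cube that fires, and let $J$ be its level.
2. **Exchange.** Draw an independent random grid, with descent $\tilde Y_j$ and end point $\tilde Y$, and toss a fair coin. If the coin shows heads and $|c_{\tilde Y_J}-c_{Q^*}|\le300\cdot2^J$, put $R=\tilde Y_J$. Otherwise put $R=Q^*$.
3. **Restriction.** If $J=0$, output the point of $R$. Otherwise replace $\mu$ by its restriction to $R$, regarded as a configuration in $B$, and start a new round.

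Different rounds use independent random choices, and all configurations use the same choices. The cube $R$ is always positive.

The race always has a winner, and

$$|Y-y|<7\cdot2^J,\tag{7}$$

where $Y$ is the end point of the descent in the first grid. To see this, note that $t_{Y_H}<\frac32$, and that a child $P$ of a cube $Q$ satisfies

$$|t_P-2t_Q|\le\tfrac12.\tag{8}$$

If some cube of the descent has $t\ge3$, the first such cube has $t<\frac{13}2$ and fires. Otherwise $Y_0$ has $t<3$ and fires. In both cases a cube of side greater than $|Y-y|/7$ fires, which proves (7).

**Lemma 2.** *For every configuration and every $a\in B$,*

$$\mathbb P(J\ge1\text{ and }a\in R)\le\tfrac{23}{24}.$$

**Proof:** Let $A$ be the event that $J\ge1$ and $a\in Q^*$. If $\mathbb P(A)\le\frac56$, then with probability at least $\frac1{12}$ the event $A$ fails and the coin shows tails, which suffices. Assume therefore that $\mathbb P(A)>\frac56$, and put $d=|a-y|$.

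On $A$ we have $t_{Q^*}>2$ and hence $2^J<d$. By (7), $\mathbb P(|Y-y|<7d)>\frac56$. The point $\tilde Y$ has the same law as $Y$. Together with (5), this shows that

$$|\tilde Y-y|<7d\quad\text{and}\quad|\tilde Y-a|\ge d\tag{9}$$

holds with probability at least $\frac16$.

The cube of level $j$ that contains $a$ has $t\ge d2^{-j}-\frac12$. Therefore

$$\mathbb P(A\text{ and }d>32\cdot2^J)\le\sum_{i\ge0}\Big(\frac8{31\cdot2^i}\Big)^3<\frac13.$$

So with probability at least $\frac12$, the event $A$ occurs and $2^J<d\le32\cdot2^J$.

This event, the event (9) and the event that the coin shows heads are independent. They occur together with probability at least $\frac1{24}$. In that case

$$|c_{\tilde Y_J}-c_{Q^*}|\le2^J+8d\le257\cdot2^J,$$

so $R=\tilde Y_J$. This cube contains $\tilde Y$ and has side less than $d$. Hence it does not contain $a$. □

Now run one round on adjacent configurations $\mu$ and $\mu'$, marking the objects of $\mu'$ with a prime. Call the round *consistent* if $R=R'$ and this cube contains both or neither of $a$ and $b$. Let $\Delta=0$ for a consistent round, and $\Delta=\operatorname{diam}(R\cup R')$ otherwise.

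**Lemma 3.** *We have $\mathbb E\Delta\le C$.*

**Proof:** Call a cube *splitting* if it contains exactly one of $a$ and $b$. We first show that

$$\mathbb E\sum_{Q\text{ splitting}}s_Q(t_Q+1)\,p_Q\le C.\tag{10}$$

Level $0$ is covered by (6). At a level $j\ge1$, splitting cubes exist with probability $2^{-j}$, and then there are two of them. Both satisfy $|t_Q-d2^{-j}|\le1$, where $d=|a-y|$. These levels therefore contribute at most

$$2\sum_j\ \sup\{(t+1)f(t):\ |t-d2^{-j}|\le1\}.$$

The terms with $d2^{-j}\le1$ vanish, and the others are at most $C(2^j/d)^2$. This proves (10).

*Equal winners.* Suppose that both races are won by the same cube $Q^*$. Then $\Delta\le C2^J$. By (4), the round is consistent unless $Q^*$ is splitting or the second grid separates $a$ and $b$ at level $J$. The first possibility contributes at most $C$ to $\mathbb E\Delta$, by (10). Given the race, the second has probability $2^{-J}$, so it also contributes at most $C$.

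*Different winners.* By symmetry it suffices to treat the event that the winner for $\mu$ precedes the winner for $\mu'$. Condition on the first grid. If the winner for $\mu$ is $Q$, then no earlier cube fires for $\mu$, and $Q$ fires for $\mu$ but not for $\mu'$. These two events are independent. Denote their probabilities by $\pi_Q$ and $r_Q$. Since the race has exactly one winner,

$$\sum_{Q:\ \mu(Q)>0}\pi_Q\,p_Q=1.\tag{11}$$

The winner for $\mu'$ comes after $Q$, so its side is at most $s_Q$. The distance of its center from $y'$ is at most

$$X_Q=\sum_{P\text{ after }Q}s_P\,t'_P\,\mathbf 1_{\{\xi_P<p'_P\}}.$$

As $|y-y'|\le6$, we get $\Delta\le Cs_Q(t_Q+1)+X_Q$. The variable $X_Q$ is independent of $\xi_Q$ and of all earlier numbers, and (6) gives $\mathbb EX_Q\le Cs_Q$. It remains to bound the expectation, over the grid, of

$$\sum_Q s_Q(t_Q+1)\,\pi_Q\,r_Q.\tag{12}$$

Since $r_Q\le p_Q$, the cubes with $s_Q<16$ contribute at most $C$ by (6). The splitting cubes contribute at most $C$ by (10).

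For every other cube we have $\mu(Q)=\mu'(Q)$. Hence $r_Q=0$ unless $Q$ is positive and $t_Q>2$, and in that case

$$r_Q\le|f(t_Q)-f(t'_Q)|,\qquad|t_Q-t'_Q|\le6/s_Q\le\tfrac38.$$

We distinguish two ranges.

- Let $t_Q\ge3$. On the interval between $t_Q$ and $t'_Q$, the slope of $f$ is at most $Cf(t_Q)/(t_Q+1)$ in absolute value. The term of (12) is thus at most $C\pi_Qp_Q$. By (11), these terms sum to at most $C$.
- Let $2<t_Q<3$. The term of (12) is at most $24\pi_Q$. Let $j^*$ be the highest level that contains a positive cube of this kind. By (8), that cube has a positive child with $\frac72<t<\frac{13}2$, and this child fires with certainty. Hence $\pi_Q=0$ at all levels below $j^*-1$. Each of the levels $j^*$ and $j^*-1$ has at most $6^k$ cubes with $t_Q<3$, so these terms sum to at most $48\cdot6^k$.

This bounds (12) and completes the proof. □

**Proof of Theorem 2:** Apply Lemma 2 to each point of the support. The probability that the rule has not stopped after $r$ rounds is then at most $N^k(23/24)^r$. There are countably many configurations, so almost surely the rule stops for all of them. Its output $U(\mu)$ carries positive charge and lies in the cube $R$ of every round.

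Let $K\le N$ be the supremum of $\mathbb E|U(\mu)-U(\mu')|$ over adjacent pairs, and consider the first round. If it is not consistent, the outputs are at distance at most $\Delta$. If it is consistent, the outputs coincide unless $J\ge1$ and $a,b\in R$. In that remaining case the restricted configurations are again adjacent. Lemmas 2 and 3 give

$$K\le C+\tfrac{23}{24}K,$$

and hence $K\le24C$. □

### 3.3 Passage to the Continuum

From now on $|\cdot|$ is again the Euclidean norm. We use standard facts on $BV$ functions from [20].

**Lemma 4.** *Let $Z_x$, $x\in\Omega$, be compact subsets of a bounded set in $\mathbb R^k$, and let $\beta$ be integrable on $S^{n-1}$. Suppose that for each $\eta\in(0,1)$ there is a jointly measurable random map $u_\eta:\Omega\to\mathbb R^k$ with the following properties. Almost surely $\operatorname{dist}(u_\eta(x),Z_x)\le\sqrt k\,\eta$ for a.e. $x$, and*

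$$\int_{\Omega'}\mathbb E|u_\eta(x+he)-u_\eta(x)|\,dx\le h\,\beta(e)$$

*for all unit vectors $e$, all open $\Omega'\Subset\Omega$ and all $0<h<\operatorname{dist}(\Omega',\partial\Omega)$. Then there is $u\in BV(\Omega;\mathbb R^k)$ with $u(x)\in Z_x$ a.e. and $\operatorname{TV}(u)\le c_n^{-1}\int\beta(e)\,de$.*

**Proof:** Difference quotients converge to $D_eu_\eta$ in the sense of distributions. Lower semicontinuity and Fatou's lemma therefore give $\mathbb E|D_eu_\eta|(\Omega)\le\beta(e)$. After integrating over $e$, we can choose for each $\eta$ a realization that satisfies the asserted bound. These maps are uniformly bounded, so a sequence of them with $\eta\to0$ converges in $L^1$ and almost everywhere. The limit satisfies the same bound, and it lies in $Z_x$ because $Z_x$ is closed. □

**Proof of Theorem 1:** We begin with the familiar $BV$ estimate for slices; compare [21]. Let $\sigma_e$ be the projection of the measure $|\mathbf me|$ onto $\Omega$. For a smooth 1-Lipschitz function $\psi$, equation (3) shows that $g(x)=\langle\mu_x,\psi\rangle$ satisfies $|D_eg|\le\sigma_e$. Hence, for Borel sets $A\subset\Omega'$,

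$$\int_A|g(x+he)-g(x)|\,dx\le\int_0^h\sigma_e(A+te)\,dt.$$

Given finitely many functions $\psi$, partition $\Omega'$ according to which of them gives the largest integrand, and add the resulting inequalities. A countable family of such functions suffices to compute $W$. By monotone convergence,

$$\int_{\Omega'}W(\mu_{x+he},\mu_x)\,dx\le h\,\sigma_e(\Omega).\tag{13}$$

Let $Z_x$ be the finite set of points with positive charge under $\mu_x$. Note that $c_n^{-1}\int\sigma_e(\Omega)\,de$ is the vertical area.

For $k=1$, put $u_\eta(x)=U_\theta(\mu_x)$ with $\theta$ uniform in $(0,1)$. Proposition 1, (13) and Lemma 4 give the theorem with $C_1=1$.

For $k\ge2$, divide $\mathbb R^k$ into cubic cells of side $\eta$, shifted by a uniform vector in $[0,\eta)^k$. The charges of the cells form a configuration in a fixed lattice box. Apply Theorem 2 to it with independent random choices, and let $u_\eta(x)$ be the center of the selected cell. This cell meets $Z_x$.

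The expected $\ell^1$ lattice distance between the cells of two points $a$ and $b$ is at most $\sqrt k\,|a-b|/\eta$. By the transport description of $W$, the lattice configurations of $\mu_x$ and $\mu_{x'}$ are therefore joined by a chain of adjacent configurations of expected length at most $\sqrt k\,W(\mu_x,\mu_{x'})/\eta$. All members of the chain have the same positive total charge. Theorem 2 gives

$$\mathbb E|u_\eta(x)-u_\eta(x')|\le kK_k\,W(\mu_x,\mu_{x'}).$$

Now (13) and Lemma 4 give the theorem with $C_k=\max(1,kK_k)$. □

### 3.4 Dependence on the Label Dimension

The constants above are not optimized. However, no selection rule has a constant that works for all normed label spaces.

For every $g$ there is a connected graph of girth at least $g$ in which every two-coloring leaves at least a tenth of the edges monochromatic. Non-bipartite Ramanujan graphs of sufficiently large degree are examples [22]. Take its bipartite double cover, with vertices $(v,0)$ and $(v,1)$, and embed the cover isometrically in some $(\mathbb R^k,|\cdot|_\infty)$. Put $\mu_v=\delta_{(v,0)}+\delta_{(v,1)}$.

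Along each edge the transport distance in this norm is at most $2$. A selection is a two-coloring, and it jumps by at least $g-1$ along each monochromatic edge. The ratio of the total jump to the total transport distance is at least $(g-1)/20$.

## 4 Applications

### 4.1 Exactness of the Scalar Formulation

Let $\Gamma$ be an interval. We consider (2) for functions $\phi:\Omega\times\mathbb R\to[0,1]$ of finite Total Variation that equal $1$ below $\Gamma$ and $0$ above it. Jumps at the two ends of $\Gamma$ are charged.

**Theorem 3.** *For every Borel data term $\rho\ge0$ and every such $\phi$, there is a labeling $u$ with $E(u)\le F(\phi)$. Consequently $\inf F=\inf E$. If $\rho>0$ everywhere and the infimum is finite, then almost every super-level set of a minimizer of $F$, at levels in $(0,1)$, is the subgraph of a minimizer of $E$.*

**Proof:** As in [1], the co-area formula gives $F(\phi)=\int_0^1F(\mathbf 1_{\{\phi>t\}})\,dt$. We may therefore assume that $\phi$ is binary.

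Then $\mu_x=-D_\gamma\phi(x,\cdot)$ and $\mathbf m=D_x\phi$ form a folded labeling of degree one. Indeed, (3) follows from

$$\langle\mu_x,\psi\rangle=\psi(\min\Gamma)+\int_\Gamma\phi\,\psi'\,d\gamma.$$

By slicing, the data part of $F(\phi)$ equals $\int_\Omega\langle|\mu_x|,\rho(x,\cdot)\rangle\,dx$. Theorem 1 now gives $u$ with $E(u)\le F(\phi)$. Conversely $F(\mathbf 1_{\{u>\gamma\}})=E(u)$, so the infima agree.

Suppose that $\rho>0$, that $F(\phi)<\infty$, and that a set of columns of positive measure has more than one jump. Then $E(u)<F(\phi)$, so $\phi$ is not a minimizer. □

If $\rho$ can vanish, the layer cake formula of [1] may fail to recover a minimizer. Let $\Gamma=[0,5]$ and let $\rho$ vanish exactly at the labels $1$, $2$ and $4$. The indicator of $[0,1)\cup[2,4)$ has zero energy, but its integral is the label $3$. The selection of Proposition 1 returns $1$ or $4$.

The same argument applies to a finite graph with weights $w_{vv'}\ge0$ and labels $1,\dots,L$. Join the nodes $(v,i-1)$ and $(v,i)$ by an undirected edge of capacity $\rho_v(i)\ge0$. Join $(v,i)$ and $(v',i)$ by an undirected edge of capacity $w_{vv'}$. A cut $\phi$ between the layers $0$ and $L$ defines configurations $\mu_v(i)=\phi_v(i-1)-\phi_v(i)$, and its capacity is

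$$\sum_{vv'}w_{vv'}W(\mu_v,\mu_{v'})+\sum_v\langle|\mu_v|,\rho_v\rangle.$$

By Proposition 1, some labeling $u_v=U_\theta(\mu_v)$ has energy at most this capacity. For the linear prior, the infinite edges of [2] can thus be omitted without changing the optimal value.

### 4.2 A Level-Set Formulation for Vector Labels

Let $\Gamma$ be the closed unit ball of $\mathbb R^k$. Call a Lipschitz map $\Phi:\Omega\times\Gamma\to\Gamma$ *admissible* if $\Phi(x,\gamma)=\gamma$ for $\gamma\in\partial\Gamma$. Define

$$F_k(\Phi)=\frac1{|\Gamma|}\int_{\Omega\times\Gamma}\big\|\operatorname{adj}(D_\gamma\Phi)\,D_x\Phi\big\|+\rho\,|\det D_\gamma\Phi|\;dx\,d\gamma.\tag{14}$$

By Cramer's rule, the integrand is a convex function of the $k\times k$ minors of $D\Phi$. So $F_k$ is polyconvex, whatever the data term. For $k=1$, the substitution $\phi=(1-\Phi)/2$ turns it into (2). We impose no injectivity or sign condition on $\Phi$.

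**Theorem 4.** *For every admissible $\Phi$ there are a threshold $z\in\Gamma$ and a labeling $u\in BV(\Omega;\Gamma)$ with $\Phi(x,u(x))=z$ a.e. and*

$$C_k^{-1}\operatorname{TV}(u)+\int_\Omega\rho(x,u(x))\,dx\le F_k(\Phi).$$

*If $\Omega$ has Lipschitz boundary and $\rho$ is continuous on $\overline\Omega\times\Gamma$, then*

$$\inf F_k\le\min E\le C_k\inf F_k.$$

**Proof:** Let $J\Phi=\det(D\Phi\,D\Phi^T)^{1/2}$. For $z$ in the interior of $\Gamma$ put

$$\mu_x^z=\sum_{\gamma:\ \Phi(x,\gamma)=z}\operatorname{sign}(\det D_\gamma\Phi)\,\delta_\gamma,\qquad \mathbf m^z=-\frac{\operatorname{adj}(D_\gamma\Phi)\,D_x\Phi}{J\Phi}\;\mathcal H^n|_{\{\Phi=z\}}.$$

By the area and co-area formulas [16, 3.2], these objects are defined and finite for almost all $z$ and $x$, and

$$F_k(\Phi)=\frac1{|\Gamma|}\int_\Gamma\Big(\|\mathbf m^z\|(\Omega\times\Gamma)+\int_\Omega\langle|\mu^z_x|,\rho(x,\cdot)\rangle\,dx\Big)dz.\tag{15}$$

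The total charge of $\mu_x^z$ is the Brouwer degree of $\Phi(x,\cdot)$, which is one.

Let $\vartheta$ be smooth with compact support in the interior of $\Gamma$. The pull-back of the form $\vartheta\,dz$ under $\Phi$ is closed, which gives

$$\partial_{x_i}\big(\vartheta(\Phi)\det D_\gamma\Phi\big)=\operatorname{div}_\gamma\big(\vartheta(\Phi)\operatorname{adj}(D_\gamma\Phi)\,\partial_{x_i}\Phi\big).$$

For Lipschitz $\Phi$ this holds in distributions, by mollification. Both sides vanish near $\partial\Gamma$. Test the identity with $\zeta(x)\psi(\gamma)$ and apply the area and co-area formulas. The result is (3) for $(\mu^z,\mathbf m^z)$, integrated against $\vartheta(z)\,dz$.

Using countable $C^1$-dense families of test functions, we conclude that $(\mu^z,\mathbf m^z)$ is a folded labeling for almost every $z$. Choose such a $z$ at which the integrand of (15) is at most its mean. Theorem 1 gives the first claim, and with it the right-hand inequality.

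For the left-hand inequality, let $u$ be Lipschitz with $|u|\le1-2\eta$. Let $\chi:\Gamma\to[0,1]$ be Lipschitz, equal to $1$ for $|\gamma|\le1-\eta$ and to $0$ on $\partial\Gamma$. The map

$$\Phi(x,\gamma)=\frac{\gamma-\chi(\gamma)u(x)}{\max\{\eta,\ |\gamma-\chi(\gamma)u(x)|\}}$$

is admissible. It equals $(\gamma-u(x))/\eta$ where $|\gamma-u(x)|<\eta$. Elsewhere it takes values in the unit sphere, so its $k\times k$ minors vanish almost everywhere there. Hence $F_k(\Phi)$ equals $\operatorname{TV}(u)$ plus the integral over $x$ of the mean of $\rho(x,\cdot)$ on the ball of radius $\eta$ around $u(x)$. This tends to $E(u)$ as $\eta\to0$.

Finally, $E$ has a minimizer by the direct method. Approximate it strictly in $BV$ by Lipschitz maps, project these onto $\Gamma$, and multiply them by factors slightly below one. The last two operations do not increase $\operatorname{TV}$, and $\rho$ is continuous. This gives $\inf F_k\le\min E$. □

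### 4.3 Implicit Functions and Inverse Maps

Browder [23] showed that the fixed points of a continuous one-parameter family of self-maps of a ball contain a connected set that covers the parameter interval. A continuous selection need not exist, as the equation $\gamma^3-\gamma=x$ shows. Theorem 2 yields a selection of bounded variation, for any number of parameters and without differentiability.

**Theorem 5.** *Let $G\subset\mathbb R^k$ be open and bounded. Let $\Phi:\Omega\times\overline G\to\mathbb R^k$ be continuous, with no zeros on $\Omega\times\partial G$ and with $\deg(\Phi(x,\cdot),G,0)\ne0$. Suppose that the zero set $Z$ of $\Phi$ has finite $\mathcal H^n$ measure. Then there is $u\in BV(\Omega;\mathbb R^k)$ with*

$$\Phi(x,u(x))=0\ \text{ a.e.},\qquad\operatorname{TV}(u)\le C_{n,k}\,\mathcal H^n(Z).$$

**Proof:** After changing the sign of one component of $\Phi$ if necessary, the degree is positive. We use Eilenberg's inequality [16, 2.10.25]: for a 1-Lipschitz map $p$ into $\mathbb R^l$,

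$$\int^*\mathcal H^d(A\cap p^{-1}(w))\,dw\le C_{d,l}\,\mathcal H^{d+l}(A).$$

It shows that the compact fiber $Z_x$ is finite for almost every $x$.

Take randomly shifted cells of side $\eta$, as in the proof of Theorem 1. Whenever $Z_x$ avoids the cell walls, give each open cell $P$ the charge $\deg(\Phi(x,\cdot),G\cap P,0)$. This defines a lattice configuration on an open set of pairs of points and shifts. That set has full measure, and the configuration is locally constant on it. Let $u_\eta(x)$ be the center of the cell selected by Theorem 2. This cell has nonzero degree, so it meets $Z_x$.

Fix a segment $I=[x,x+he]\subset\Omega$ whose two end fibers are finite, and suppose that the part $Z_I$ of $Z$ above $I$ has finite length. By Eilenberg's inequality, the expected number of points of $Z_I$ on cell walls is at most $C\mathcal H^1(Z_I)/\eta$. Almost surely none of them lies on two walls, because the projections of $Z_I$ onto the coordinate planes of the label space have zero area.

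Along $I$, the configuration can change only at the finitely many parameters where a zero lies on a wall. At such a parameter, join two cells if their common face contains a zero. The union of a connected cluster of cells has no zero on its boundary. By homotopy invariance and additivity of the degree, its total charge is the same just before and just after this parameter. The change can therefore be made with one transfer of charge along each edge of a spanning forest of the clusters.

The total number of transfers is at most the number of points of $Z_I$ on walls. Definition 2 allows transfers of any size, so Theorem 2 gives

$$\mathbb E|u_\eta(x+he)-u_\eta(x)|\le C\,\mathcal H^1(Z_I).$$

Integrate first along lines parallel to $e$ and then over $e^\perp$. By Eilenberg's inequality, the integral over $\Omega'$ is at most $C_{n,k}\,h\,\mathcal H^n(Z)$. Lemma 4 completes the proof. □

In particular, let $f(x,\cdot)$ be a jointly continuous family of self-maps of the closed unit ball, and suppose that its fixed point set has finite $\mathcal H^n$ measure. Then the fixed points admit a $BV$ selection with the bound above. To see this, apply Theorem 5 on the ball of radius two to $\gamma-f(x,r(\gamma))$, where $r$ is the projection onto the unit ball.

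The inverse of a homeomorphism of class $W^{1,k-1}$ is locally of bounded variation [24]. For Lipschitz maps, Theorem 1 allows us to replace injectivity by a condition on the degree.

**Corollary 1.** *Let $G\subset\mathbb R^k$ be open and bounded, and let $f:\overline G\to\mathbb R^k$ be Lipschitz. Let $\Omega$ be a component of $\mathbb R^k\setminus f(\partial G)$ on which the degree of $f$ is positive. Then there is $u\in BV(\Omega;\mathbb R^k)$ with $f(u(x))=x$ a.e. and*

$$\operatorname{TV}(u)\le C_k\int_{f^{-1}(\Omega)}\|\operatorname{adj}Df\|\,d\gamma.$$

**Proof:** Put $\mu_x=\sum_{f(\gamma)=x}\operatorname{sign}(\det Df(\gamma))\,\delta_\gamma$. For almost every $x$ this sum is finite, and its total charge is the degree. The area formula and Piola's identity give

$$-\int_\Omega\langle\mu_x,\psi\rangle D\zeta\,dx=-\int_G\psi\,D(\zeta\circ f)\operatorname{adj}Df\,d\gamma=\int_G\zeta(f)\,D\psi\operatorname{adj}Df\,d\gamma.$$

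So (3) holds when $\mathbf m$ is the image of the measure $\operatorname{adj}Df\,d\gamma$ on $f^{-1}(\Omega)$ under $\gamma\mapsto(f(\gamma),\gamma)$. Theorem 1 gives the claim. □

## 5 Conclusion

We have shown that a lifted surface of finite area and positive degree contains a labeling whose variation is controlled by the vertical area. For scalar labels there is no loss, so the functional of [1] is exact as it was written. For vector labels the loss depends only on the label dimension, and the data term does not increase.

For $k\ge2$ the functional (14) is polyconvex but not convex, so Theorem 4 does not give an efficient global solver. We also do not know the best constant for Euclidean labels. It remains open whether it is bounded independently of $k$, and whether it equals one for $k=2$.
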